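# ITERATING CELLULAR RING ENCODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cellular Ring Encoding (CRE) lifts the induced cycles of length at most $k$ of a graph to cells and encodes the resulting cell complex as a graph. Since its output is again a graph, it can be applied repeatedly. For every $k\ge 8$, we determine which graphs the Weisfeiler Leman test (WL) distinguishes after sufficiently many rounds of CRE. The rounds fuse the edges into *clusters* by a percolation process. WL then learns exactly the isomorphism types of the clusters and what colour refinement can see of their arrangement. As a consequence, $O(\log n)$ rounds make WL a complete isomorphism test for $n$-vertex graphs if the cycle length is unrestricted, or if $k\ge8$ and a virtual node is added before the first round. For fixed $k$ this number of rounds is optimal. The characterisation fails for $k=6$ and $k=7$. Our results concern expressiveness only, as the iterated graphs are very large.

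## 1 INTRODUCTION

Message passing graph neural networks (GNNs) are at most as expressive as WL (Xu et al., 2019; Morris et al., 2019). One remedy is to pass messages on a cell complex built from the graph (Bodnar et al., 2021). Jogl et al. (2022) showed that this needs no new architecture: their *Cellular Ring Encoding* turns a graph into a larger graph on which WL is at least as expressive as the cellular test. Other architectures admit similar reductions (Veličković, 2022; Jogl et al., 2023). Cellular message passing has its own barrier, however. It cannot separate connected complexes with equally many vertices and a common cover, such as two tori (Eitan et al., 2025, extending Bamberger, 2022).

A lifting map cannot be applied to its own output, but CRE can. This raises a question that seems not to have been asked: *how expressive does WL become if CRE is applied again and again?* The closest work concerns line graphs. Yang (2027) proved that 3-WL, which colours pairs of vertices, distinguishes any two non-isomorphic graphs at some depth of the iterated line graph. The depth has to be linear in the number of vertices for some pairs, and WL itself gains nothing at any depth (see also Kunisky & Sawczuk, 2026).

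In this work, we answer the question for every ring size bound $k\geq 8$. We introduce *Cluster Refinement* and prove that it is exactly as expressive as WL on sufficiently high iterates of CRE. Although CRE is local for fixed $k$, its iterates break the covering barrier. With a virtual node added first, they make WL complete after logarithmically many rounds. Compared with line graphs, this replaces 3-WL by ordinary message passing and linear depth by logarithmic depth. We also prove matching lower bounds on the number of rounds for fixed $k$.

## 2 ITERATED CELLULAR RING ENCODING

Graphs are finite and simple. They may have vertex features, which isomorphisms must preserve. Fix $k\in\{3,4,\dots,\infty\}$. A *ring* is an induced cycle of length at most $k$.

**Definition 1** (Iterated CRE)**.** *Let $G_0=G$. The graph $G_t$ arises from $G_{t-1}$ by adding an* edge vertex *$[e]_t$ for every edge $e$ and a* ring vertex *$[C]_t$ for every ring $C$ of $G_{t-1}$. The vertex $[e]_t$ is joined to*

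1. *both ends of $e$,*
2. *$[C]_t$ for every ring $C$ through $e$, and*
3. *$[f]_t$ for every edge $f\ne e$ that lies on a common ring of $G_{t-1}$ with $e$.*

*Old vertices keep their features. The feature of a new vertex records the round $t$ in which it is* born *and whether it is an edge vertex or a ring vertex.*

One round is CRE as defined by Jogl et al. (2022), and the features are those obtained by appending the cell dimension in each round. Vertices of $G$ are born in round $0$. As $G_{t-1}$ is an induced subgraph of $G_t$, a ring stays a ring in all later rounds.

The *ring distance* $\delta_t(e,f)$ of two edges of $G_t$ is the least $m$ for which there are edges $e=e_0,\dots,e_m=f$ such that consecutive ones lie on a common ring of $G_t$. It does not increase with $t$. A *block* is a bridge or a maximal 2-connected subgraph. We call $G$ *ring-connected* if $\delta_0(e,f)<\infty$ for any two edges in the same block.

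## 3 CLUSTER REFINEMENT

Let $\mathcal P$ be a partition of the edges of $G$, whose parts we view as subgraphs. For every part $A$ and any two vertices of $A$ that are not adjacent in $A$, add a new path of length three between them. We call this path a *shortcut*, regard it as belonging to $A$, and denote the resulting graph by $G^{\mathcal P}$. The partition is *closed* if no cycle of length at most $k$ in $G^{\mathcal P}$ uses edges belonging to different parts.

**Definition 2** (Clusters)**.** *Start with the partition into single edges. As long as some cycle of length at most $k$ in $G^{\mathcal P}$ uses several parts, merge these parts. The parts of the final partition are the* clusters *of $G$.*

The result does not depend on the order of the merges (Lemma 10). The process resembles the clique merging used for graph bootstrap percolation by Balogh et al. (2012). Clusters can contain edges that lie on no ring. For example, a path of length $k-3$ attached to two distant vertices of a grid joins the cluster of the grid.

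**Definition 3** (Cluster Refinement)**.** *Initially, colour every vertex by its feature. Then repeatedly replace the colouring $c$ by*
$$c'(v)=\mathrm{HASH}\big(c(v),\ \{\!\{\operatorname{type}(A,c,v)\mid A\text{ is a cluster containing }v\}\!\}\big),$$
*where HASH is injective and $\operatorname{type}(A,c,v)$ is the isomorphism type of $A$ coloured by $c$ and rooted at $v$. Two graphs are distinguished if their histograms differ in the stable colouring of their disjoint union.*

If the girth exceeds $k$, then clusters are single edges and cluster refinement is WL. If the whole graph is one cluster, then it is an isomorphism test.

**Theorem 4.** *Let $8\le k\le\infty$. Let $G$ and $H$ have at most $n\ge 2$ vertices each and $m$ edges in total.*

1. *If cluster refinement does not distinguish $G$ and $H$, then WL does not distinguish $G_t$ and $H_t$ for any $t$.*
2. *If cluster refinement distinguishes $G$ and $H$, then WL distinguishes $G_t$ and $H_t$ for all $t\ge t_0$, where $t_0=O(\min\{k,n\}\,m+\log n)$. If both graphs are ring-connected, then $t_0=O(\log n)$.*

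*The hidden constants are absolute.*

*Proof Sketch.* (Full proof in Appendix B). CRE never brings two vertices at distance at least three closer than three. Hence no ring ever leaves a cluster, which gives the first part. Inside a cluster, distances collapse. Two rings sharing an edge give a path of length four between any of their vertices, and each round creates a new copy of this path. Two copies form a ring of length eight, which creates a path of length three. Eventually, the vertices of a cluster are represented by the vertices of a clique. We show that WL can transfer a clique with distinct colours from one graph to the other, by repeatedly encoding it in a clique of half the size. Decoding the transferred clique gives an isomorphism of clusters. □

## 4 DISTINGUISHING ALL GRAPHS

In this section, we show that iterated CRE makes message passing complete. A *virtual node* is an additional vertex adjacent to all others.

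**Theorem 5.** *Let $8\le k\le\infty$. There is an absolute constant $c$ such that WL distinguishes $G_t$ and $H_t$ for all $t\ge c\log n$ whenever $G$ and $H$ are non-isomorphic ring-connected graphs with at most $n$ vertices. This applies to all graphs if $k=\infty$, and to all graphs with a virtual node added before the first round if $k\ge8$.*

*Proof.* The clusters of a ring-connected graph are its blocks, and cluster refinement identifies every such graph (Lemmas 10 and 12). Thus the first claim follows from Theorem 4. For $k=\infty$, two edges of a block lie on a common cycle, so they have finite ring distance by Lemma 9. In a graph with a virtual node, any two edges of a block are linked by triangles through that node. Adding a virtual node preserves non-isomorphism. □

The same holds for every GNN that is as expressive as WL, such as GIN (Xu et al., 2019). Toroidal grids are ring-connected, so rings of length at most eight suffice to tell them apart, however large they are.

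## 5 LOWER BOUNDS

In this section, we show that for fixed $k$ both bounds on the number of rounds in Theorem 4 are tight, and that the assumption $k\ge8$ cannot be weakened to $k\ge 7$. The proofs are in Appendix C.

**Proposition 6.** *For finite $k$ and every $t$, there are non-isomorphic graphs $G,H$ with a virtual node and $O((2k)^t)$ vertices such that WL does not distinguish $G_t$ and $H_t$.*

**Proposition 7.** *For finite $k\ge8$ and every $p\ge1$, there are graphs $G,H$ with $O(kp)$ vertices and edges that cluster refinement distinguishes, while WL does not distinguish $G_t$ and $H_t$ for any $t<p$.*

**Proposition 8.** *For $k\in\{6,7\}$, there are graphs $G,H$ that cluster refinement distinguishes, while WL does not distinguish $G_t$ and $H_t$ for any $t$.*

## 6 CONCLUSION

We have shown that for $k\ge8$ the limit of iterated CRE is cluster refinement. With a virtual node and fixed $k\geq 8$, it takes $\Theta(\log n)$ rounds for WL to distinguish all $n$-vertex graphs. The price is size. Every round at least triples the number of edges and can do much more, so we claim no gain in running time over other complete tests.

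Two questions remain open. The first is the limit for $k\le7$, where our proof cannot close a ring from two paths of length four. The second is whether a constant number of rounds suffices for $k=\infty$, a case that Proposition 6 does not cover.

## A MORE DETAILS ABOUT CLUSTERS

In this section $k\ge4$. The two ends of $e$ are the *parents* of $[e]_t$. They are its only older neighbours, and ring vertices have no older neighbours. In particular:

(∗) Two non-adjacent vertices of $G_t$ remain non-adjacent and gain no common neighbour in later rounds.

**Lemma 9.** *Two edges on a cycle of length $\ell\le k$ in $G_t$ have ring distance at most $\ell-2$.*

*Proof.* This is clear for a ring. Otherwise, a chord splits the cycle into two cycles that share the chord and have lengths $\ell_1+\ell_2=\ell+2$. By induction, the distance is at most $(\ell_1-2)+(\ell_2-2)=\ell-2$. □

**Lemma 10.** *The clusters form the unique finest closed partition, and they are induced subgraphs. The clusters of a ring-connected graph are its blocks.*

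*Proof.* Let $\mathcal P$ refine a closed partition $\mathcal Q$. Suppose that a cycle of length at most $k$ in $G^{\mathcal P}$ uses two parts of $\mathcal Q$. Replace each of its shortcuts by the edge or shortcut with the same ends in the corresponding part of $\mathcal Q$. This gives a cycle in $G^{\mathcal Q}$ that is no longer and uses two parts, a contradiction. Thus every partition reached by merging refines $\mathcal Q$, which proves the first claim.

If an edge outside a cluster joined two of its vertices, it would form a 4-cycle with their shortcut. Hence clusters are induced. Finally, the partition into blocks is closed, and every ring lies in one cluster. This gives the last claim. □

**Lemma 11** (Gluing)**.** *Suppose that every cycle of length at most $k$ in $G$ lies in one part of $\mathcal P$. Then, up to isolated vertices, $G_1$ is the edge-disjoint union of the graphs $A_1$ with $A\in\mathcal P$, and these share only vertices of $G$. If $\mathcal P$ is closed, then so is this partition of $G_1$. Consequently, $G_t$ is the union of the iterates $A_t$ of its clusters, glued at vertices of $G$.*

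*Proof.* Every ring of $G$ is a ring of a part. Conversely, a chord of a ring of $A$ would form a shorter cycle with edges of $A$, and so would belong to $A$. Thus the rings of $G$ are exactly the rings of the parts, which gives the first claim.

Let $\mathcal P$ be closed and suppose that a cycle of length at most $k$ shows that the new partition is not. Cut this cycle wherever the part changes. The cut points are vertices of $G$. Consider a segment from $u$ to $v$ that belongs to $A_1$.

- If $uv$ is an edge of $A$, replace the segment by this edge.
- Otherwise, if the segment has length two, it lies in $A$ by (∗), and we keep it.
- Otherwise, it has length at least three, and we replace it by the shortcut of $A$ from $u$ to $v$.

Two segments have the same ends only if they are the only segments, in which case they belong to different parts. We therefore obtain a cycle of length at most $k$ in $G^{\mathcal P}$ that uses several parts, a contradiction. The last claim follows by induction on $t$. □

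**Lemma 12.** *If the clusters of $G$ are its blocks, then cluster refinement distinguishes $G$ from every graph $H\not\cong G$.*

*Proof.* We adapt the usual argument for forests. Assume that the stable histograms agree, and pick $u\in V(G)$ and $u'\in V(H)$ of the same colour. The vertex-cluster incidence graph of the component of $u$ is a tree. Set $\varphi(u)=u'$ and extend $\varphi$ outwards along this tree as follows. At a vertex $v$, stability gives a type-preserving bijection from the clusters at $v$ to those at $\varphi(v)$. We can choose it to agree with $\varphi$ on the cluster through which $v$ was reached. Map the other clusters at $v$ by the corresponding rooted, colour-preserving isomorphisms.

This defines a covering map from the tree onto the incidence graph of the component of $u'$. Its degree divides both the number of nodes and the number of edges of the tree, so it is one. Hence the two components are isomorphic as coloured graphs. Deleting them and repeating shows $G\cong H$. □

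## B PROOF OF THEOREM 4

Let $k\ge8$ and let $U$ be the disjoint union of $G$ and $H$. A colouring is *equitable* if vertices of the same colour see the same multiset of colours on their neighbours. The stable WL colouring is the coarsest equitable colouring that refines the features.

### B.1 Proof of the First Part

Let $c$ be the stable colouring of cluster refinement on $U$, and assume that $G$ and $H$ have the same histogram. By Lemma 11, every vertex $z$ of $U_t$ outside $U$ lies in $A_t$ for a unique cluster $A$, together with all its neighbours. Extend $c$ by colouring $z$ with the isomorphism type of $A_t$ rooted at $z$, where the vertices of $A$ carry their colours under $c$. Any isomorphism $A_t\to A'_t$ that preserves features and the colours on $A$ also preserves the extended colouring.

It follows that two new vertices of the same colour see the same colours on their neighbours. For two vertices of $U$ of the same colour, the clusters containing them can be matched by rooted, colour-preserving isomorphisms. These extend to the iterates, so the same conclusion holds. Thus the extended colouring is equitable.

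The histogram of $c$ determines the number of clusters of each coloured type, since each cluster is seen once from each of its vertices. Hence $G_t$ and $H_t$ have the same histogram under the extended colouring, and WL does not distinguish them. □

### B.2 Clusters Collapse

Let $x,y$ be distinct non-adjacent vertices on a ring of $U_s$, and let $xa$ and $yb$ be edges of this ring. For every $r>s$, the path
$$x,\ [xa]_r,\ [yb]_r,\ y$$
is induced. We call it a *bypass* born in round $r$. The only older neighbours of its inner vertices are $x,a,b,y$. In particular, if two bypasses come from rings of $U_s$ and are born in different rounds after $s$, then no edge joins their inner vertices.

**Lemma 13.** *If $\delta_t(e,f)\le d$ and $x$ is an end of $e$, then $x$ and $f$ lie on a common ring of $U_{t+4d+1}$.*

*Proof.* The edge $e$ forms a triangle with $[e]_{t+1}$, which settles $d=0$. For the induction step, let $C$ and $D$ be rings of $U_s$ such that $C$ contains $x$ and an edge $g$, and $D$ contains $g$ and an edge $pq$. We show that $x$ and $pq$ lie on a common ring of $U_{s+4}$. We may assume $x\notin D$.

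First, let $y\in\{p,q\}$ be non-adjacent to $x$. We claim that $x$ and $y$ lie on a common ring of $U_{s+2}$. Suppose that they lie on none in $U_{s+1}$, so that $y\notin C$. Choose an edge $g_x$ of $C$ at $x$ and an edge $g_y$ of $D$ at $y$. These two edges lie on no common ring of $U_{s+1}$. Therefore
$$x,\ [g_x]_r,\ [g]_r,\ [g_y]_r,\ y$$
is an induced path for $r=s+1$ and for $r=s+2$. No edge joins the inner vertices of the two paths, since all their parents lie in $U_s$. The paths thus form a ring of length eight, as claimed.

If one of the rings given by the claim contains both $p$ and $q$, then it contains the edge $pq$ and we are done. Otherwise, join $x$ to each of $p$ and $q$, by an edge if they are adjacent and by a bypass from the corresponding ring if not. Use rounds $s+3$ and $s+4$ for the two bypasses. The inner vertices of the bypass to $p$ are not adjacent to $q$, and vice versa. Together with $pq$ we obtain a ring of length at most seven. □

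**Lemma 14.** *If $\delta_t(e,f)\le d$, then $\delta_{t+4d+3}(e,f)\le6$. If moreover $e=xx^*$ and $f=yy^*$ are disjoint and neither $xy^*$ nor $x^*y$ is an edge, then $e$ and $f$ lie on a common ring of $U_{t+4d+3}$.*

*Proof.* Let $e=xx^*$ and $f=yy^*$ be distinct, with $x=y$ if they share an end. By Lemma 13, each of the pairs $x,y$ and $x^*,y^*$ lies on a ring of $U_{t+4d+1}$. Join each pair of distinct vertices by an edge if possible and by a bypass otherwise, using the next two rounds. With $e$ and $f$ this gives a cycle of length at most eight, and Lemma 9 proves the first claim.

For the second claim, build the bypasses from ring edges other than $e$ and $f$. This is possible because a ring has two edges at each of its vertices. If the bypass from $x$ to $y$ uses the edge $xa$, then $a\neq x^*$. Also $a\notin\{y,y^*\}$, since $x$ is adjacent to neither. The same holds at the other ends of the bypasses, so the cycle is induced. □

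Let $\tau$ be the least $t$ such that $\delta_t(e,f)\le6$ for any two edges in the same cluster of $U$.

**Lemma 15.** *We have $\tau=O(\min\{k,n\}\,m)$. If $G$ and $H$ are ring-connected, then $\tau=O(\log n)$.*

*Proof.* Cut a chain of edges into pieces of length twelve and apply Lemma 14 to all pieces. This shows that 51 rounds turn a bound of $6\cdot2^{j+1}$ on a ring distance into $6\cdot 2^j$. In the ring-connected case, edges of a cluster have $\delta_0\le n^2$, and the second claim follows.

For the first claim, we follow the merges of Definition 2. Suppose that $\delta_t\le6$ within every current part, and let the next merge be caused by a cycle $Z$ of length $\ell\le\min\{k,3n\}$. Consider a shortcut of $Z$ from $v$ to $w$ in a part $A$, and let $f$ be an edge of $A$ at $w$. Then $v\notin f$. By Lemma 13, some ring of $U_{t+25}$ contains $v$ and $f$. Let $g$ be an edge of this ring at $v$, and replace the shortcut by the path $v,[g]_r,[f]_r,w$. Its last edge lies on a triangle with $f$.

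Using a different round $r>t+25$ for each shortcut, we turn $Z$ into a cycle of length $\ell$ in $U_{t+25+\ell}$. Every part used by $Z$ has an edge at ring distance at most one from an edge of this cycle. By Lemma 9, ring distances in the merged part are now at most $6+1+(\ell-2)+1+6$. Lemma 14 reduces them to six in $O(\ell)$ further rounds. There are at most $m$ merges. □

### B.3 WL Transfers Cliques

Fix $T$, and write $x\equiv x'$ if $x$ and $x'$ have the same stable WL colour in $U_T$. Such vertices are born in the same round and are of the same kind, and there is a colour-preserving bijection between their neighbourhoods. A subgraph is *rainbow* if its vertices have distinct colours.

For edges of $U_{T-1}$, we write $ab\equiv a'b'$ if $a\equiv a'$ and $[ab]_T\equiv[a'b']_T$. The colour of an edge vertex determines the unordered pair of colours of its parents, so this implies $b\equiv b'$.

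**Lemma 16.** *The following hold for vertices, edges and rings of $U_{T-1}$.*

1. *If $a\equiv a'$ and $ab$ is an edge, then $ab\equiv a'b'$ for some $b'$.*
2. *If $ab\equiv a'b'$ and $C$ is a ring through $ab$, then some ring $C'$ through $a'b'$ has the same multiset of colours. If $C$ is rainbow, then the colour-preserving bijection $C\to C'$ is an isomorphism that maps every edge to an equivalent edge.*
3. *If $a\not\equiv b$, $a\equiv a'$ and $[ab]_s\equiv[a'b']_s$ for some $s<T$, then $ab\equiv a'b'$.*

*Proof.* (1) The vertex $a'$ has a neighbour equivalent to $[ab]_T$. Being older, $a'$ is one of its parents.

(2) The vertex $[a'b']_T$ has a neighbour $[C']_T\equiv[C]_T$. The neighbours of these two ring vertices correspond to the edges of the rings. Hence there is a bijection $e\mapsto e'$ from the edges of $C$ to those of $C'$ with $[e]_T\equiv[e']_T$. It preserves the pair of colours at the ends of each edge. Both claims follow, since every vertex of a ring lies on two of its edges.

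(3) Let $w=[ab]_s$ and $w'=[a'b']_s$. The only neighbours of $w'$ with the colours of $a$ and $b$ are its parents $a'$ and $b'$, respectively. Thus (1) gives $wa\equiv w'a'$. Applying (2) to the rainbow triangle $w,a,b$ yields the triangle $w',a',b'$ and $ab\equiv a'b'$. □

**Lemma 17.** *Let $a_1,\dots,a_h$ be a rainbow clique in $U_s$, where $T>s+39\lceil\log_2h\rceil$, and let $a_1'\equiv a_1$. Then $a_1'$ lies in a clique $a'_1,\dots,a'_h$ with $a_i\equiv a_i'$ and $a_ia_j\equiv a'_ia'_j$ for all $i\ne j$.*

*Proof.* We use induction on $h$, the case $h=1$ being trivial. Split the clique into groups $S_i=\{a_{2i-1},a_{2i}\}$, with a last group $\{a_h\}$ if $h$ is odd.

*Encoding.* For a group of size two, let $z_i=[a_{2i-1}a_{2i}]_{s+1}$. For the group $\{a_h\}$, let $z_i=[a_h\,[a_ha_1]_{s+1}]_{s+2}$. The neighbours of $z_i$ in $U_s$ are exactly the members of $S_i$, so the $z_i$ have distinct colours. They are pairwise non-adjacent. For groups of size two, this holds because disjoint edges of a clique lie on no common ring. For the remaining group, it holds because no $z_j$ is a parent of its vertex.

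Let $z_i^*=[z_ia_{2i-1}]_{s+3}$, which is not adjacent to $z_j$ for $j\ne i$. Following triangles, the edge $z_iz_i^*$ has ring distance at most three from an edge of the clique. Edges of the clique have ring distance at most two from each other. Thus $\delta_{s+3}(z_iz_i^*,z_jz_j^*)\le8$. By Lemma 14, the vertices
$$q_i=[z_iz_i^*]_{s+39}$$
form a clique. It has $\lceil h/2\rceil$ vertices, and it is rainbow because the older parents $z_i$ have distinct colours.

*Transfer.* Choose a neighbour $z_1'\equiv z_1$ of $a_1'$ and a neighbour $q_1'\equiv q_1$ of $z_1'$. Since $\lceil\log_2\lceil h/2\rceil\rceil=\lceil\log_2h\rceil-1$, the induction hypothesis gives a clique of vertices $q_i'\equiv q_i$ with $q_iq_j\equiv q_i'q_j'$.

*Decoding.* Let $z_i'$ be the unique neighbour of $q_i'$ equivalent to $z_i$. For $a\in S_i$, let $a'$ be the unique neighbour of $z_i'$ equivalent to $a$. This agrees with the given $z_1'$ and $a_1'$.

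If $S_i=\{a,b\}$, then $ab\equiv a'b'$ by Lemma 16(3). If $a\in S_i$ and $b\in S_j$ with $i\ne j$, then
$$q_i,\ z_i,\ a,\ b,\ z_j,\ q_j$$
is a rainbow ring. Lemma 16(2) transfers it to a ring through $q_i'q_j'$. By the uniqueness above, this ring is $q_i',z_i',a',b',z_j',q_j'$. Hence $a'b'$ is an edge and $ab\equiv a'b'$. □

### B.4 Proof of the Second Part

Let $L=\lceil\log_2n\rceil$ and let $T\ge\tau+96L$. For an edge $uv$ of $U$, write $\langle u,v\rangle=[u\,[uv]_1]_2$. The next lemma represents a whole cluster by a clique of a high iterate. The idea of listing all vertices inside a high iterate is also used by Yang (2027).

**Lemma 18.** *If $\langle u,v\rangle\equiv\langle u',v'\rangle$, then there is a colour-preserving isomorphism from the cluster $A$ of $uv$ to the cluster $A'$ of $u'v'$ that maps $u$ to $u'$.*

*Proof.* *Encoding.* For every $x\in V(A)$, choose an edge $x\bar x$ of $A$, with $\bar u=v$. Choose distinct strings $\sigma(x)\in\{0,1\}^L$, and define
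$$w_0(x)=\langle x,\bar x\rangle,\qquad w_j(x)=[x\,w_{j-1}(x)]_{2j+1+\sigma_j(x)}\quad(1\le j\le L),\qquad x^*=w_L(x).$$
The only neighbour of $w_j(x)$ in $U$ is $x$. The colour of $x^*$ determines $\sigma(x)$, as we can repeatedly pass to the younger parent and read off the round in which it was born. Thus the $x^*$ have distinct colours.

Following triangles gives $\delta_{2L+2}(xx^*,x\bar x)\le L+2$. For $t=\max\{\tau,2L+2\}$ and distinct $x,y\in V(A)$, we therefore have $\delta_t(xx^*,yy^*)\le2L+10$. By Lemma 14, the vertices
$$q_x=[xx^*]_s,\qquad s=t+8L+44,$$
form a clique, and this clique is rainbow. Note that $T>s+39L$.

*Transfer.* Starting at $\langle u',v'\rangle$, walk along vertices equivalent to $w_1(u),\dots,w_L(u),q_u$, and call the last one $q_u'$. Each vertex of this walk after the first has its predecessor as one parent and a vertex of $U$ as the other. Parents are adjacent, so by induction the parent in $U$ is always $u'$.

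Lemma 17 extends $q'_u$ to a clique of vertices $q_x'\equiv q_x$ with $q_xq_y\equiv q_x'q_y'$. Let $\varphi(x)$ be the unique neighbour of $q_x'$ in $U$. Then $\varphi(x)\equiv x$ and $\varphi(u)=u'$. By Lemma 11, the neighbours in $U_s$ of a vertex of $A'_s$ outside $U$ lie in $A'_s$. Hence the walk, the new clique and all $\varphi(x)$ lie in $A_s'$. In particular, $\varphi(x)\in V(A')$.

*Decoding.* Let $x\ne y$. If $\varphi(x)=\varphi(y)$, then $q_x'q_y'$ lies on a triangle whose third vertex is in $U$. By Lemma 16(2), so does $q_xq_y$, which is impossible. Thus $\varphi$ is injective.

Next, $x$ and $y$ are adjacent if and only if $q_xq_y$ lies on a ring of length four whose other two vertices are in $U$. The same holds for $\varphi(x),\varphi(y)$ and $q_x'q_y'$. By Lemma 16(2), applied in both directions, $\varphi$ preserves adjacency and non-adjacency. Since clusters are induced subgraphs, $\varphi$ embeds $A$ into $A'$ as an induced subgraph. Exchanging the roles of $A$ and $A'$ gives $|V(A')|\le|V(A)|$, so $\varphi$ is an isomorphism. □

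We can now finish the proof. Let $u\equiv u'$ be vertices of $U$. The vertices $\langle u,v\rangle$ are exactly the neighbours of $u$ that are born in round two and have a parent born in round one. Hence there is a bijection $v\mapsto v'$ between the neighbourhoods of $u$ and $u'$ in $U$ such that $\langle u,v\rangle\equiv\langle u',v'\rangle$.

By Lemma 18, the clusters at $u$ and at $u'$ have the same multiset of rooted types with respect to the WL colours, if each cluster is counted once for each of its edges at the root. This multiplicity is determined by the type. So the multisets also agree if each cluster is counted once.

By induction on the steps of cluster refinement, $\equiv$ therefore refines each of its colourings. If WL does not distinguish $G_T$ and $H_T$, then the vertices born in round zero have the same WL histogram in both graphs. Thus cluster refinement does not distinguish $G$ and $H$. This holds for every $T\ge\tau+96L$, and Lemma 15 gives the stated bounds. □

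## C PROOFS OF THE LOWER BOUNDS

### C.1 Proof of Proposition 6

Call two graphs *$d$-equivalent* if they satisfy the same sentences of first-order logic with counting quantifiers and $d$ variables. We use two published facts.

- Two graphs are 2-equivalent if and only if WL does not distinguish them (Immerman & Lander, 1990).
- For every $d$, there are non-isomorphic $d$-equivalent graphs with $O(d)$ vertices (Cai et al., 1992).

Adding a virtual node preserves $d$-equivalence, since the new vertex can be handled by a case distinction at every quantifier.

We now use the standard interpretation argument (Otto, 1997), which Yang (2027) applies to line graphs. A vertex of $G_1$ is represented by a vertex of $G$, by two ordered pairs, or, for a ring of length $\ell$, by $2\ell$ tuples of length $\ell\le k$. Replace each variable of a formula about $G_1$ by $k$ variables, with a case distinction on the kind of vertex and on $\ell$. Equality, features and adjacency can then be expressed in $G$. Only the adjacency of two edge vertices needs further variables, and $k$ of them suffice. Counting vertices of a given kind amounts to counting tuples, which nested counting quantifiers can do without further variables.

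Hence, if $G$ and $H$ are $k(d+1)$-equivalent, then $G_1$ and $H_1$ are $d$-equivalent. Since $k(d+1)\le2kd$, it suffices to start with a $2(2k)^t$-equivalent pair. □

### C.2 Proof of Proposition 7

Let $F^0$ be a cycle of length eight with opposite vertices $r$ and $x_0$. Obtain $F^j$ from $F^{j-1}$ by adding a new path $P^j$ of length $k-3$ from $x_{j-1}$ to $r$. Let $x_j$ be the neighbour of $x_{j-1}$ on this path. By induction, $x_j$ and $r$ have distance at least four in $F^j$. Also by induction, $F^j$ is a single cluster, because $P^j$ and the shortcut from $x_{j-1}$ to $r$ form a cycle of length $k$.

We claim that for $j>t$ the iterate $F^j_t$ consists of $F^{j-1}_t$ and the iterates of the single edges of $P^j$, glued at their original vertices. We call these subgraphs *pieces*. The claim is clear for $t=0$. Assume it for $t$, and let $j\ge t+2$.

Consider a path from $x_{j-1}$ to $r$ in $F^{j-1}_t$. Either it passes through the last $k-4\ge4$ edge pieces of $P^{j-1}$, or it passes through the first one and continues from $x_{j-2}$ to $r$ in $F^{j-2}_t$. By (∗), this continuation has length at least three. In both cases the path has length at least four. A cycle of $F^j_t$ that is not contained in one piece thus has length at least $(k-3)+4>k$. Lemma 11 gives the claim for $t+1$.

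Let $H$ consist of two disjoint copies of $F^p$. Let $G$ consist of two copies of $F^{p-1}$ and two copies of $P^p$, each leading from $x_{p-1}$ in one copy of $F^{p-1}$ to $r$ in the other. The clusters of $H$ are its blocks, and $G$ is connected while $H$ is not. By Lemma 12, cluster refinement distinguishes them.

By induction and Lemma 11, $G_t$ is glued from the iterates of the two copies of $F^{p-1}$ and of the remaining single edges. Indeed, a cycle through several of these pieces has length at least $2(k-3)>k$. For $t<p$, both $G_t$ and $H_t$ are therefore double covers of $F^p_t$. Colouring each vertex by its image is equitable and uses every colour twice in each graph. Hence WL does not distinguish them. □

### C.3 Proof of Proposition 8

For $k\le7$, CRE preserves the property that two vertices have distance at least four. To see this, take a path of length at most three between old vertices. If both of its inner vertices are new, then its ends lie on a common ring, so they already had distance at most three. Otherwise, a new inner vertex lies between its two parents and can be skipped.

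Let $B$ be the $2\times4$ grid. Its *terminals* are two opposite corners, which have distance four. Let $N^j$ be the necklace obtained by gluing $j$ copies of $B$ cyclically at their terminals. Let $G=N^4$, and let $H$ consist of two disjoint copies of $N^2$. Each copy of $B$ lies in one cluster, and the two shortcuts between the terminals of $N^2$ form a cycle of length six. Thus $N^2$ is a single cluster, and cluster refinement distinguishes $G$ and $H$ by Lemma 12.

The terminals have distance at least four in every $B_t$. In a necklace of at least two copies of $B_t$, a cycle that is not contained in one copy therefore has length at least $8>k$. By Lemma 11 and induction, $N^j_t$ is the necklace of $j$ copies of $B_t$ for $j\ge2$. So $G_t$ and $H_t$ are double covers of $N^2_t$, and WL does not distinguish them. □
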